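# Query-Key Learning Speed Sets a Lasso Penalty in Self-Attention Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-attention layer has a query-key circuit and an output-value circuit, and the ratio $r$ of their learning rates controls how sharp its attention becomes. We ask which predictor this ratio selects when the training set is finite. We analyze joint, unregularized gradient flow on $N$ sequences, each containing $n$ uninformative tokens through which it can be memorized. In a scaling regime with $N\ll n\ll N^2$, the model interpolates the training set, and its predictions on new sequences converge to those of the Lasso on token counts. The penalty is exactly $\sqrt{\pi/(2r)}/N$. Factorizing the output-value circuit multiplies the penalty by $(nN)^{1/4}$ and changes the exponent of the data-fit term from $2$ to $3/2$. In both cases, the attention weights of the informative tokens become proportional to their absolute coefficients, even though their total attention mass vanishes. For hard labels, the same mechanism determines the sample size at which test loss leaves the chance level. It is of order $r^{-1/2}$ for the collapsed model and $r^{-2/3}n^{1/3}$ for the factorized model.

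## 1 Introduction

Transformers with similar losses can attend to their inputs in very different ways, and it is debated whether attention weights explain predictions (Jain and Wallace, 2019). Part of this variation comes from how the two circuits of an attention layer (Elhage et al., 2021) are trained:

- the **query-key circuit** $W_{QK}$ gives each token a score, and
- the **output-value circuit** $W_{OV}$ gives each token a value.

Vashisht and Ramaswamy (2026) show that raising the learning-rate ratio $r=\eta_{QK}/\eta_{OV}$ sharpens attention at matched loss, and that factorizing a circuit rescales its effective learning rate. Their analysis uses population gradients, in which the background tokens average out. On a finite training set these tokens do not average out, and the output-value circuit can use them to memorize individual sequences. This raises a question: *which estimator does a given learning-rate ratio compute?*

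We show that for long sequences the answer is the Lasso (Tibshirani, 1996), with $r$ setting the regularization parameter. The mechanism is simple. A token of value $v$ has score close to $rv^2/2$, so its value responds to the gradient with gain $e^{rv^2/2}$. The accumulated gradient needed to make the token arbitrarily influential is therefore finite:

$$\int_0^\infty e^{-rv^2/2}\,dv=\sqrt{\frac{\pi}{2r}}.$$

No token can exceed this amount, and a token that falls short of it is drowned out by the background. These two facts become the optimality conditions of the Lasso.

Parameterization changes both the size of the penalty and the form of the objective. With hard labels and equal learning rates, a factorized output-value circuit needs order $n^{1/3}$ examples before its test loss improves on chance at a given training loss. The corresponding threshold for the collapsed circuit does not depend on $n$.

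## 2 Related Works

Our data model follows the orthogonal setting of Vashisht and Ramaswamy (2026). The quadratic relation between score and value appears in their analysis. It was found earlier by Lu et al. (2021), who treat the parameters of uninformative words as constants. Here those parameters are trained, and their competition with the informative tokens produces the penalty. Varre et al. (2026) prove that joint training of a value-softmax model under logistic loss gives one-hot attention, in a model with no test distribution.

Tarzanagh et al. (2023) and Sheen et al. (2024) describe the direction of attention weights trained with a fixed head through margin problems. The latter obtain an $\ell_1$ margin problem for diagonal key and query matrices. Magen et al. (2024) and Sakamoto and Sato (2025) give signal-to-noise conditions for benign overfitting. Sakamoto and Sato also find delayed generalization, with a fixed head and bounded sequence length. We train both circuits and identify the limiting test predictor itself. To our knowledge, it has not previously been determined as a function of the learning-rate ratio and the parameterization.

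An $\ell_1$ bias is well known for diagonal linear networks with small initialization (Woodworth et al., 2020). We borrow from that literature the use of integrated residuals as dual variables. Zhou and Ge (2023) design a parameterization in which an $\ell_1$-biased part fits the signal and an $\ell_2$-biased part memorizes the noise. A similar division arises here in standard softmax attention. Axiotis and Yasuda (2023) connect attention-inspired multiplicative feature weights to the group Lasso, using an explicit weight penalty that our setting does not have.

## 3 Problem Setting

The query token $s_0$, the content tokens $s_1,\dots,s_K$ and the vectors $e_1,\dots,e_d$ are orthonormal. A context has at most $m$ content positions and exactly $n$ background positions. Its tokens form the rows of $X$, and the scalar output is

$$f(X)=W_{OV}X^\top\,\mathrm{softmax}(XW_{QK}s_0).$$

We write $x\in\mathbb Z_{\ge0}^K$ for the vector of content-token counts and $y$ for the target. There are $N$ independent training sequences, and limits are taken as $N\to\infty$.

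**Assumption 1.** The pair $(x,y)$ has a fixed law, with $\|x\|_1\le m$ and $|y|\le Y$.

**Assumption 2.** The background tokens are independent, uniform on $\{\pm e_1,\dots,\pm e_d\}$, and independent of $(x,y)$.

**Assumption 3.** For a fixed $\kappa\in(0,1/2)$, we have $N^{1+\kappa}\le n\le N^{1/\kappa}$ and $d\ge N^\kappa(N^2+nN^{1/3})$.

Both circuits follow gradient flow on $\mathcal L=\frac1N\sum_i\ell(f_i,y_i)$, where $f_i=f(X_i)$ and $\ell$ is smooth and nonnegative. The learning rates are $\eta_{OV}$ and $\eta_{QK}=r\eta_{OV}$, and $W_{QK}(0)=0$. We use two of the parameterizations of Vashisht and Ramaswamy, indexed by the number $k$ of output-value factors:

- **CACO** ($k=1$): $W_{OV}$ is trained directly, starting from zero.
- **CAFO** ($k=2$): $W_{OV}=W_OW_V$ with both factors trained, $W_V(0)=0$, and $W_O(0)$ a unit row vector.

The two models start at the same function with the same velocity. Define

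$$\omega=(nN)^{(k-1)/4},\qquad \rho=\frac{r}{\omega^2},\qquad \lambda_N=\frac1N\sqrt{\frac{\pi}{2\rho}}=\frac{\omega}{N}\sqrt{\frac{\pi}{2r}}. \tag{1}$$

The Euclidean norm is $|\cdot|$. For vectors indexed by training sequences we use $\langle h,h'\rangle=\frac1N\sum_ih_ih_i'$ and $\|h\|^2=\langle h,h\rangle$.

## 4 Separating Memorization from Token Learning

Write $W_{QK}s_0=(u,q)$ and $W_{OV}=c\,(v,w)^\top$. Here $u,v\in\mathbb R^K$ are content coordinates, $q,w\in\mathbb R^d$ are background coordinates, and $c>0$ is a scale. Let $\xi_{ia}$, $a\le n$, be the background tokens of sequence $i$. Then $f_i=c\phi_i$, where

$$\phi_i=\frac1{Z_i}\Big(\sum_jx_{ij}e^{u_j}v_j+\sum_ae^{q\cdot\xi_{ia}}\,w\cdot\xi_{ia}\Big),\qquad Z_i=\sum_jx_{ij}e^{u_j}+\sum_ae^{q\cdot\xi_{ia}}.$$

Put $g_i=-\partial_f\ell(f_i,y_i)$. After a change of time, both parameterizations obey the same equations.

**Proposition 1.** *The scale can be chosen so that $c=1$ for $k=1$, so that $c^2=\omega^{-2}+(|v|^2+|w|^2)/(nN)$ for $k=2$, and so that the following holds. Let dots denote derivatives in $\tau=\frac{\eta_{OV}\omega^2}{nN}\int_0^tc\,dt'$, which ranges over $[0,\infty)$. Define $h\in\mathbb R^N$ by $h(0)=0$ and $\dot h_i=ng_i/Z_i$. Then*

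$$\begin{aligned}
\dot v_j&=e^{u_j}\sum_ix_{ij}\dot h_i, &\qquad \dot u_j&=\rho e^{u_j}\sum_ix_{ij}(v_j-\phi_i)\dot h_i,\\
\dot w&=\sum_{i,a}e^{q\cdot\xi_{ia}}\dot h_i\,\xi_{ia}, & \dot q&=\rho\sum_{i,a}e^{q\cdot\xi_{ia}}(w\cdot\xi_{ia}-\phi_i)\dot h_i\,\xi_{ia}.
\end{aligned}\tag{2}$$

The backgrounds of different sequences are nearly orthogonal. Let $\Xi_i=\sum_a\xi_{ia}$ and $G_{ii'}=\Xi_i\cdot\Xi_{i'}/n$.

**Lemma 1.** *With probability tending to one, no coordinate direction $\pm e_l$ occupies more than $R=O(N^{2/3-\kappa})$ of the $nN$ background positions, and*

$$\delta:=\max_i\sum_{i'}|(G-I)_{ii'}|\le N^{-\kappa/3}.$$

From now on we work on this event. We also require that the empirical second moments of $(x,y)$, and the frequencies of the finitely many values of $x$, lie within $N^{-1/3}$ of their means. This too has probability tending to one. All estimates are uniform over such training sets.

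The quantities that describe content token $j$ are

$$z_j=\sqrt\rho\,v_j,\qquad \beta_j=\frac{e^{u_j}v_j}{n},\qquad \theta_j=\frac1N\sum_ix_{ij}h_i .$$

Let $L=\log^2N$. Call the trajectory *regular on $[0,T]$* if $|\phi_i|\le L$ and $|\beta_j|\le L$ throughout, and $\int_0^T|\dot h_i|\,d\tau\le L$, for all $i$ and $j$. Regularity is established in the proofs of both theorems.

**Lemma 2.** *Suppose that $\lambda_N$ is bounded away from zero and the trajectory is regular on $[0,T]$. Suppose also that one of the following holds:*

*(I) $n\le N^{2-\kappa}$;*

*(II) for each $j$, all the numbers $\dot h_i(\tau)$ with $x_{ij}>0$ and $\tau\le T$ have the same sign.*

*Then the statements below hold on $[0,T]$. Every $o(1)$ is bounded by a negative power of $N$, independently of $T$.*

*(a) $u_j=z_j^2/2+o(1)$, $\;e^{u_j}=O(nL/N)$, and $|v_j|=O(NL^2)$.*

*(b) $\theta_j/\lambda_N=\operatorname{erf}(z_j/\sqrt2)+o(1)$.*

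*(c) $Z_i/n=1+o(1)$, $\;\phi_i=x_i\cdot\beta+h_i+o(1)$, and $c=\|h\|^{k-1}+o(1)$.*

*(d) $\|q\|_\infty=o(1)$, $\;\|w\|_\infty\le2RL$, $\;|w|/\sqrt{nN}=\|h\|+o(1)$, and $\dot{\mathcal L}\le-\frac c2\|g\|^2$.*

*(e) For any counts $x$ with $\|x\|_1\le m$ and a fresh background, $\mathbb E|f(X)-c\,x\cdot\beta|=o(1)$. The attention mass on content positions is $O(L/N)$.*

By (c) and (e), $ch_i$ is the memorized part of prediction $i$, and $c\,x\cdot\beta$ is the part that transfers to new sequences. Part (b) limits the correlation between the memorized part and each token count. It has the following consequences.

**Lemma 3.** *Under the hypotheses of Lemma 2:*

*(a) $|\theta_j|\le(1+o(1))\lambda_N$.*

*(b) If $|\theta_j|\le(1-\eta)\lambda_N$ for a fixed $\eta>0$, then $z_j=O(1)$ and $\beta_j=o(1)$.*

*(c) If $\lambda_N$ is bounded, then $\theta_j\beta_j=\lambda_N|\beta_j|+o(1)$.*

## 5 Learned Predictors under Different Parameterizations

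We first consider losses with a finite minimizer. Let $\psi$ be smooth with $0<\psi'\le1$, and set

$$\ell(f,y)=\int_y^f\big(\psi(s)-\psi(y)\big)\,ds. \tag{3}$$

The identity map gives square loss. The sigmoid gives cross-entropy against the soft label $\psi(y)$, up to a term independent of $f$. Label smoothing is therefore included.

**Theorem 1.** *Let Assumptions 1–3 hold, with $n\le N^{2-\kappa}$, $\mathbb E[xx^\top]\succ0$ and $\mathbb E[y^2]>0$. Use the loss (3), and suppose that $\lambda_N\to\lambda\in(0,\infty)$. Let $\mathcal R(\beta)=(\mathbb E(y-x\cdot\beta)^2)^{1/2}$, and let $\beta^*$ be the unique minimizer of*

$$\tfrac12\,\mathcal R(\beta)^2+\lambda\|\beta\|_1\quad\text{(CACO)},\qquad\qquad \tfrac23\,\mathcal R(\beta)^{3/2}+\lambda\|\beta\|_1\quad\text{(CAFO)}. \tag{4}$$

*With probability tending to one, the parameters converge as $t\to\infty$, and the limit satisfies $f_i=y_i$ for every $i$. The limiting model has the following properties, in probability as $N\to\infty$.*

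1. *For any counts $x$ with $\|x\|_1\le m$ and a fresh background, $\mathbb E|f(X)-x\cdot\beta^*|\to0$.*
2. *Let $\alpha_j$ be the attention paid to one occurrence of token $j$. If $\beta^*_{j'}\ne0$, then in any sequence containing $j$ and $j'$,*
$$\frac{\alpha_j}{\alpha_{j'}}\to\frac{|\beta_j^*|}{|\beta_{j'}^*|},$$
*and each background position receives attention $o(\alpha_{j'})$.*
3. *The total attention mass on content positions is $O(\log^2N/N)$.*

The theorem allows correlated tokens and does not assume that $y$ is linear in $x$. The limit is the same for every $\psi$, so even cross-entropy training produces a least-squares data-fit term. One admissible scaling is $n=N^{3/2}$ and $d=N^3$.

As an example, take CACO with one content token per sequence. If token $j$ has frequency $p_j$ and mean target $\mu_j$, then

$$\beta_j^*=\operatorname{sign}(\mu_j)\,\big(|\mu_j|-\lambda/p_j\big)_+ .$$

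Asymptotically, the token is used exactly when its expected count times its effect, $Np_j|\mu_j|$, exceeds $\sqrt{\pi/(2r)}$. Otherwise its sequences are fitted by memorization, however long training continues.

The theorem also separates faithful attention from sharp attention. By part 1, deleting one occurrence of token $j$ changes a test prediction by $-\beta_j^*+o(1)$. By part 2, attention recovers the relative sizes of these effects exactly. By part 3, a metric based on the attention mass of relevant tokens would still give this model a score near zero.

### 5.1 Orthogonal Data with Hard Labels

We now take the two-class case of the orthogonal data of Vashisht and Ramaswamy, with our shared query. The label $y$ is uniform on $\{\pm1\}$, and each class has $b$ tokens of its own. The $m$ content positions are sampled uniformly with replacement from the tokens of class $y$.

The loss is $\ell_0(yf)$, where $\ell_0(s)=\log(1+e^{-s})$. It has no minimizer, so we follow their practice of comparing models at a matched training loss.

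**Theorem 2.** *For these data, let Assumptions 2 and 3 hold, and suppose that*

$$\Big(\frac{2b\lambda_N}{m}\Big)^k\to\gamma\in(0,\infty].$$

*Fix $\varepsilon\in(0,\log2)$ and stop when the training loss reaches $\varepsilon$. With probability tending to one this happens in finite time, every training sequence is then classified correctly, and the content attention mass is $O(\log^2N/N)$. Moreover, in probability:*

1. *If $\varepsilon>\ell_0(\gamma)$, the test loss tends to $\log2$. If also $Nd=o(n^2)$, the test accuracy tends to $1/2$.*
2. *If $\varepsilon<\ell_0(\gamma)$, then*
$$\frac{\varepsilon\log2}{\ell_0(\gamma)}-o(1)\;\le\;\mathcal L_{\rm test}\;\le\;\log\big(1+e^\gamma(e^\varepsilon-1)\big)+o(1).$$
*The logarithm on the right is strictly less than $\log 2$ and at most $e^\gamma\varepsilon$.*

Here $\gamma$ is the margin that memorization supplies before the content tokens take over. With $\gamma_\varepsilon=-\log(e^\varepsilon-1)$, the boundary between the two cases is

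$$N_{\rm CACO}=\frac{b\sqrt{2\pi}}{m\gamma_\varepsilon}\;r^{-1/2},\qquad N_{\rm CAFO}=\Big(\frac{2\pi b^2}{m^2\gamma_\varepsilon}\Big)^{2/3}r^{-2/3}\,n^{1/3}.$$

Theorem 2 does not require $n\le N^{2-\kappa}$. In particular, the scaling $n\asymp N^3$, $d=N^4$ covers CAFO with equal learning rates.

## 6 Conclusion

On finite samples of long sequences, the relative speed of the query-key circuit acts as a regularization parameter. Trained attention computes a Lasso estimator with an explicit penalty and memorizes the residuals through the background. Its attention weights report the relative magnitudes of the coefficients. Factorizing the output-value circuit changes this estimator and makes its penalty grow with context length.

## 7 Limitations

The results are asymptotic, and we report no experiments. They concern gradient flow, one layer, a scalar output, orthonormal embeddings, a fixed content vocabulary, and contexts longer than the number of training sequences.

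Theorem 1 describes slow query-key learning, with $r$ of order $N^{-2}$ for CACO. Neither theorem covers $\lambda_N\to0$, which includes CACO with equal learning rates. The condition $n\le N^{2-\kappa}$ is used only to preserve the relation between scores and values, and we do not know what replaces Theorem 1 without it. Factorized query-key circuits couple the scores of different tokens and are not treated.

## A Proposition 1 Proof

The loss is smooth and nonnegative, so the squared speed of the flow is integrable and the flow exists for all $t$. Since $|s_0|=1$, the vector $(u,q)$ follows gradient flow with rate $\eta_{QK}$. For $k=1$, take $c=1$.

For $k=2$, let $o=W_O(0)^\top$ and $\Gamma=\nabla_{W_{OV}}\mathcal L$. The gradients in $W_O$ and $W_V$ are $\Gamma W_V^\top$ and $W_O^\top\Gamma$. The flow therefore keeps the form $W_O=\chi o^\top$, $W_V=op^\top$, with

$$\frac{d\chi}{dt}=-\eta_{OV}\Gamma p,\qquad \frac{dp}{dt}=-\eta_{OV}\chi\Gamma^\top .$$

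Hence $\chi^2-|p|^2=1$ at all times, which is the conservation law of Du et al. (2018). Setting $c=\chi/\omega$ and $(v,w)=\omega p$ gives the stated formula for $c^2$.

In both cases $(v,w)$ follows its partial gradient with rate $\eta_{OV}\omega^2$. We have

$$\partial_{v_j}f_i=\frac{c\,x_{ij}e^{u_j}}{Z_i},\qquad \partial_{u_j}f_i=\frac{c\,x_{ij}e^{u_j}(v_j-\phi_i)}{Z_i},$$

and likewise for $w$ and $q$. Dividing the gradient-flow equations by $d\tau/dt$ gives (2). Finally, $c\ge1/\omega$, so $\tau\to\infty$. ∎

## B Lemma 1 Proof

Fix a background position. The number of other positions with the same coordinate is binomial with mean at most $nN/d$. A binomial variable is at least $s$ with probability at most $2^{-s}$ when $s$ is at least six times its mean. A union bound shows that, with probability at least $1-1/(nN)$, we may take

$$R=1+6nN/d+2\log_2(nN).$$

Assumption 3 gives $R=O(N^{2/3-\kappa})$ and $NR/n=O(N^{-\kappa}\log N)$.

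Condition on coordinates satisfying this bound, so that only the signs are random. Let $P_{ii'}$ count ordered pairs of distinct positions, the first in sequence $i$ and the second in $i'$, that share a coordinate. Then $\sum_{i'}P_{ii'}\le nR$. The variable $n(G-I)_{ii'}$ is a centered polynomial of degree two in the signs, with variance at most $2P_{ii'}$.

For $p\ge2$, the $L^p$ norm of such a polynomial is at most $p-1$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). By the triangle and Cauchy–Schwarz inequalities, each absolute row sum of $G-I$ has $L^p$ norm at most $p\sqrt{2NR/n}$. Taking $p=\log N$ gives

$$\mathbb E\,\delta\le N^{1/p}\,p\sqrt{2NR/n}=O(N^{-\kappa/2}\log^{3/2}N).$$

Markov's inequality completes the proof. ∎

## C Lemma 2 and Lemma 3 Proofs

Since $\lambda_N$ is bounded below, $\rho=O(N^{-2})$.

**Content tokens.** Let $\Delta_j=u_j-z_j^2/2$. By (2),

$$\dot\Delta_j=-\rho e^{u_j}\sum_ix_{ij}\phi_i\dot h_i .$$

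Consider the maximal initial subinterval of $[0,T]$ on which the total variation of $\Delta_j$ is at most one. If $|z_j|\le1$, then $e^{u_j}\le e^{3/2}$. Otherwise $e^{u_j}=n\sqrt\rho\,|\beta_j|/|z_j|\le n\sqrt\rho L$. Thus $e^{u_j}=O(nL/N)$, and consequently $z_j^2=O(\log N)$.

Until $|z_j|$ first reaches one, (2) gives $|v_j|\le e^{3/2}mNL$. If it does reach one, then $\rho^{-1/2}\le e^{3/2}mNL$. In either case $|v_j|=O(NL^2)$ on the whole subinterval.

Under (I), the variation of $\Delta_j$ is at most

$$\rho\cdot O(nL/N)\cdot mL\cdot NL=O(N^{-\kappa}L^3).$$

Under (II), $v_j$ is monotone and $|\dot\Delta_j|\le\rho L|\dot v_j|$, so the variation is $O(L^3/N)$. In both cases it stays below one, so the subinterval is all of $[0,T]$. This proves (a).

Put $E_j=\operatorname{erf}(z_j/\sqrt2)$. From (1) and (2),

$$\dot E_j=\frac{e^{-z_j^2/2}\dot v_j}{N\lambda_N},\qquad \dot\theta_j=\frac{e^{-u_j}\dot v_j}{N}=\lambda_Ne^{-\Delta_j}\dot E_j .$$

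Integration by parts gives

$$\theta_j/\lambda_N=e^{-\Delta_j}E_j+\int_0^\tau E_je^{-\Delta_j}\dot\Delta_j\,d\tau'.$$

Since $|E_j|\le1$ and the variation of $\Delta_j$ is $o(1)$, this proves (b).

**Background tokens.** While $\|q\|_\infty\le1/2$, we have $e^{q\cdot\xi_{ia}}\le2$. Each coordinate of $w$ and $q$ is driven by at most $R$ positions, so

$$\|w\|_\infty\le2RL,\qquad \|q\|_\infty\le2\rho RL(2RL+L)\le Q:=6\rho R^2L^2 .$$

By Lemma 1, $QRL=O(N^{-3\kappa}L^3)$. In particular $Q=o(1)$, so these bounds hold on all of $[0,T]$, and $|e^{q\cdot\xi_{ia}}-1|\le2Q$.

Integrating (2) gives

$$w=\sum_ih_i\Xi_i+\sum_{i,a}\nu_{ia}\xi_{ia},\qquad |\nu_{ia}|\le2QL.$$

The last sum has sup norm at most $2QRL$. Therefore

$$\frac1n\sum_ae^{q\cdot\xi_{ia}}\,w\cdot\xi_{ia}=(Gh)_i+O(QRL)=h_i+O(\delta L+QRL).$$

Also $Z_i/n=1+O(Q+L/N)$. This proves the first two claims in (c).

For arbitrary coefficients, Cauchy–Schwarz in each coordinate gives $|\sum\nu_{ia}\xi_{ia}|^2\le R\sum\nu_{ia}^2$. The symmetric matrix $G-I$ has operator norm at most $\delta$. Applying these facts to $w$ and to $\dot w$ gives

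$$\frac{|w|}{\sqrt{nN}}=\|h\|+O(\delta L+Q\sqrt RL),\qquad \frac{|\dot w|}{\sqrt{nN}}=\big(1+O(\delta+Q\sqrt R)\big)\|\dot h\| .$$

Since $|v|^2/(nN)=O(NL^4/n)$, the formula for $c$ in Proposition 1 completes (c).

Every block of parameters makes a nonpositive contribution to $\dot{\mathcal L}$, and $\nabla_w\mathcal L=-c\,\dot w/(nN)$. Hence

$$\dot{\mathcal L}\le-\frac{c|\dot w|^2}{nN}\le-\frac c2\|g\|^2,$$

which completes (d).

For a fresh sequence, again $Z/n=1+O(Q+L/N)$. Its background contribution to the numerator, divided by $n$, is $\frac1n\sum_aw\cdot\xi_a+O(QRL)$. The first term has second moment $|w|^2/(nd)=O(NL^2/d)$. Together with (a) and $c=O(L)$, this proves (e). ∎

**Proof of Lemma 3.** Part (a) is immediate from Lemma 2(b). In part (b), that same identity bounds $z_j$. Then $e^{u_j}=O(1)$, so $|\beta_j|=O(NL^2/n)=o(1)$.

For part (c), use $1-\operatorname{erf}(s/\sqrt2)\le e^{-s^2/2}/s$ for $s>0$. Since $|\beta_j|=|z_j|e^{z_j^2/2+o(1)}/(n\sqrt\rho)$ and $\sqrt\rho\asymp1/N$, we obtain $|\beta_j|(1-|E_j|)=O(N/n)$. The numbers $\beta_j$ and $E_j$ have the same sign, so Lemma 2(b) gives the claim. ∎

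## D Theorem 1 Proof

Let $B\ge4$ be a constant chosen below. Let $T^*$ be the supremum of the times up to which

$$\|\phi\|_\infty\le B,\qquad\|\beta\|_\infty\le B,\qquad\max_i\int_0^\tau|\dot h_i|\le L. \tag{5}$$

For large $N$, Lemmas 2 and 3 apply before $T^*$ under condition (I). Steps 1–3 concern such times and show that $T^*=\infty$. The constants in Steps 1 and 2 do not depend on $B$.

**Step 1: the scale is bounded below.** We find constants $\tau_0\ge0$ and $c_*>0$ such that $\|h\|_\infty\le1$ and $\beta=o(1)$ up to $\tau_0$, and $c\ge c_*$ afterwards. For $k=1$, take $\tau_0=0$ and $c_*=1$.

Let $k=2$ and $g_i^0=\psi(y_i)-\psi(0)$. Then $|g^0_i|\le Y$, and $\|g^0\|$ is bounded below because $\mathbb Ey^2>0$. While $\|h\|_\infty\le\min\{1,\lambda/(2m)\}$, Lemma 3(b) gives $\beta=o(1)$. By Lemma 2(c),

$$f_i=\|h\|h_i+o(1),\qquad \dot h_i=g_i^0+O(\|h\|_\infty^2)+o(1).$$

The condition on $h$ thus lasts for a positive constant time, during which $h_i=\tau g_i^0+O(\tau^3)+o(1)$. Since $\psi'\le1$,

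$$\mathcal L(\tau)\le\mathcal L(0)-\langle g^0,f\rangle+\tfrac12\|f\|^2=\mathcal L(0)-\tau^2\|g^0\|^3+O(\tau^4)+o(1).$$

The loss is nonincreasing, so there are small constants $\tau_0,c_0>0$ with $\mathcal L\le\mathcal L(0)-c_0$ for $\tau\ge\tau_0$.

Now suppose that $c\le\lambda/(2m)$ at such a time. Then $|\theta_j|\le m\|h\|\le\lambda/2+o(1)$, so $\beta=o(1)$ and $\|f\|=c^2+o(1)$. Convexity of $\ell$ in $f$ gives $\mathcal L\ge\mathcal L(0)-Yc^2-o(1)$. We may therefore take $c_*=\min\{\lambda/(2m),\sqrt{c_0/(2Y)}\}$.

**Step 2: uniform bounds.** Let $\tau\ge\tau_0$. The loss (3) satisfies $|f|\le C(1+\ell(f,y))$ for $|y|\le Y$, and $\mathcal L\le Y^2/2$. Since $c\ge c_*$, we get $\frac1N\sum_i|\phi_i|\le C$. With (5), this gives $\|\phi\|^2\le CB$.

Put $P_i=x_i\cdot\beta$. By Lemma 3(c), $\langle h,P\rangle=\theta\cdot\beta\ge-o(1)$. Hence

$$\|h\|^2+\|P\|^2\le\|\phi\|^2+o(1)\le CB .$$

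Since $\mathbb E[xx^\top]\succ0$, it follows that $|\beta|\le C\sqrt B$.

Whenever $|h_i|>Y/c_*+m\|\beta\|_\infty+1$, Lemma 2(c) shows that $f_i-y_i$ has the sign of $h_i$. Then $|h_i|$ is decreasing. Consequently $\|h\|_\infty\le C\sqrt B$ and $\|\phi\|_\infty\le C\sqrt B$. Fix $B$ so large that these bounds are at most $B/2$.

**Step 3: convergence.** The outputs $f_i$ now lie in a fixed compact interval, on which $g_i^2$ and $\ell(f_i,y_i)$ are comparable. Lemma 2(d) gives $\dot{\mathcal L}\le-c_1\mathcal L$ for $\tau\ge\tau_0$, with a constant $c_1>0$. Therefore

$$|\dot h_i|\le C\min\{1,\sqrt Ne^{-c_1\tau/2}\},\qquad \int_0^{T^*}|\dot h_i|\,d\tau=O(\log N)\le L/2 .$$

All three bounds in (5) hold with room to spare, so $T^*=\infty$.

For fixed $N$, the coefficients of $\dot h_i$ in (2) are bounded in time. The parameters therefore have finite variation and converge. Since $\mathcal L\to0$, the limit interpolates.

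**Step 4: optimality conditions.** Evaluate all quantities at $\tau=\infty$. By Lemma 2(c),

$$y_i-x_i\cdot(c\beta)=c\,h_i+o(1). \tag{6}$$

Take any sequence of training sets in our event. Pass to a subsequence along which $c\beta\to\bar\beta$, $c\to\bar c\ge c_*$ and $\theta\to\bar\theta$. Multiplying (6) by $x_i$ and averaging gives

$$\bar\theta=\mathbb E\big[x(y-x\cdot\bar\beta)\big]/\bar c .$$

For $k=1$ we have $\bar c=1$. For $k=2$, taking norms in (6) and using $c=\|h\|+o(1)$ gives $\bar c=\mathcal R(\bar\beta)^{1/2}$. In each case, $-\bar\theta$ is the gradient at $\bar\beta$ of the data-fit term in (4).

Lemma 3 gives $|\bar\theta_j|\le\lambda$ and $\bar\theta_j\bar\beta_j=\lambda|\bar\beta_j|$. Thus $\bar\theta$ is a subgradient of $\lambda\|\cdot\|_1$ at $\bar\beta$.

Both objectives are strictly convex. Indeed, a Hilbert norm raised to a power greater than one is strictly convex, and $\beta\mapsto y-x\cdot\beta$ is an injective affine map into $L^2$. Hence $\bar\beta=\beta^*$ along every such subsequence, so $c\beta\to\beta^*$. Parts 1 and 3 follow from Lemma 2(e).

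**Step 5: attention weights.** Let $\Lambda=n\sqrt\rho\to\infty$ and $U_j=\sqrt{2\log\Lambda}\;e^{u_j}/\Lambda$. Recall that $e^{u_j}|z_j|=\Lambda|\beta_j|$ and $u_j=z_j^2/2+o(1)$.

If $\beta_j^*\ne0$, then $z_j^2/2+\log|z_j|=\log\Lambda+O(1)$. Thus $z_j^2\sim2\log\Lambda$ and $U_j\sim|\beta_j|$.

If $\beta^*_j=0$, then $U_j\to0$. To see this, note that $U_j\le\sqrt2|\beta_j|$ when $z_j^2\ge\log\Lambda$, and $U_j=O(\sqrt{\log\Lambda/\Lambda})$ otherwise.

Therefore $cU_j\to|\beta_j^*|$ for all $j$, and $\alpha_j/\alpha_{j'}=U_j/U_{j'}$ has the stated limit. Background scores are $o(1)$ while $u_{j'}\to\infty$. This proves part 2. ∎

## E Theorem 2 Proof

Here $y_i\dot h_i=(n/Z_i)/(1+e^{y_if_i})>0$. Each content token belongs to one class, so condition (II) holds. The quantities $|h_i|=y_ih_i$ and $|v_j|$ are nondecreasing, and $\beta_j$ has the sign of its class. While the trajectory is regular,

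$$y_if_i=c\Big(|h_i|+\sum_jx_{ij}|\beta_j|\Big)+o(1),\qquad|\dot h_i|\le2 . \tag{7}$$

**Step 1: regularity on every fixed interval $[0,T]$.** As long as regularity holds, $\int|\dot h_i|\le2T$.

If $|\beta_j|\ge1$, Lemma 3(b) forces $|\theta_j|\ge\lambda_N/2$. Then $\|h\|\ge\lambda_N/(2m)$, so $c\ge c_*$ for a constant $c_*>0$. By (7), every sequence containing $j$ then has $|\dot h_i|\le2e^{-c_*|\beta_j|}$. Equation (2) and Lemma 2(a) give

$$|\dot\beta_j|\le N^Ce^{-c_*|\beta_j|}\qquad\text{whenever }|\beta_j|\ge1.$$

Integrating the derivative of $e^{c_*|\beta_j|}$ shows that $\beta_j=O(\log N)$, and hence $\phi_i=O(\log N)$. These bounds are $o(L)$, so regularity persists on $[0,T]$.

**Step 2: the memorization phase.** Let $A$ solve $\dot A=1/(1+e^{A^k})$ with $A(0)=0$. It increases to infinity. Define $\tau_*\in(0,\infty]$ by $A(\tau_*)^k=\gamma$.

Fix $T<\tau_*$. Each token has mean count $m/(2b)$. So while $\max_i\big||h_i|-A\big|\le\eta$ on $[0,T]$,

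$$|\theta_j|\le\Big(\frac m{2b}+o(1)\Big)\big(A(T)+\eta\big).$$

For small fixed $\eta$, this is below $\lambda_N$ by a fixed factor. Lemma 3(b) then gives $z_j=O(1)$ and $\beta=o(1)$, so

$$\frac{d|h_i|}{d\tau}=\frac1{1+\exp(\|h\|^{k-1}|h_i|)}+o(1).$$

The main term is Lipschitz in the sup norm on bounded sets, uniformly in $N$. Grönwall's inequality gives $|h_i|=A+o(1)$ uniformly, so the condition with $\eta$ never fails. In particular,

$$\mathcal L(\tau)\to\ell_0\big(A(\tau)^k\big)\qquad\text{for }\tau<\tau_* . \tag{8}$$

**Step 3: the loss vanishes after $\tau_*$.** Suppose that $\gamma<\infty$, and write $\lambda=\lim\lambda_N$. Step 2 and $|\dot h_i|\le2$ give $|h_i(\tau_*)|=A(\tau_*)+o(1)$. Hence $|\theta_j(\tau_*)|=\lambda+o(1)$ for every $j$.

Fix $\tau>\tau_*$, and suppose that $|\beta_j(\tau)|$ is bounded along a subsequence. Since

$$|\beta_j|=(1+o(1))\,|v_j|e^{\rho v_j^2/2}/n$$

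and $|v_j|$ is nondecreasing, $|\beta_j|$ is then bounded on all of $[0,\tau]$.

A fraction $b^{-m}/2+o(1)$ of the sequences have token $j$ in every content position. By (7) their margins are bounded, so their $|h_i|$ grow at a rate bounded below. Thus $|\theta_j(\tau)|$ exceeds $\lambda$ by a positive constant, which contradicts Lemma 3(a). We conclude that $|\beta_j(\tau)|\to\infty$ for all $j$, and so $\mathcal L(\tau)\to0$.

**Step 4: the case $\varepsilon>\ell_0(\gamma)$.** By (8), the stopping time converges to a point of $(0,\tau_*)$. At that time the training margins are positive and $\beta=o(1)$. Lemma 2(e) gives the attention bound and shows that the test loss tends to $\log2$.

For the accuracy, note that $e^{u_j}=O(1)$ up to this time, so (2) gives $v_j=O(N)$. The sign of a test output is therefore the sign of $S+O(N)$, where

$$S=\sum_ae^{q\cdot\xi_a}\,w\cdot\xi_a$$

is independent of the test label. The summands are i.i.d. and bounded by $4RL=o(N)$. Conditioning on the coordinate of $\xi_a$ shows that each has variance at least

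$$\frac1d\sum_lw_l^2\cosh^2q_l\ge\frac{|w|^2}{d}.$$

By Lemma 2(d), the standard deviation of $S$ is at least a constant times $n\sqrt{N/d}$. When $Nd=o(n^2)$, its ratio to $N$ tends to infinity. The Berry–Esseen theorem then gives $\mathbb P(|S|\le CN)\to0$ for each fixed $C$. The predicted label thus agrees with $\operatorname{sign}S$ with probability tending to one, and the accuracy tends to $1/2$.

**Step 5: the case $\varepsilon<\ell_0(\gamma)$.** By (8) and Step 3, the stopping time converges to $\tau_*$. At that time $c|h_i|=\gamma+o(1)$ uniformly, so all training margins are positive. The attention bound again follows from Lemma 2(e).

Put $\zeta(x)=c\sum_jx_j|\beta_j|\ge0$. Equation (7), the convergence of the frequencies of $x$, and Lemma 2(e) give

$$\mathbb E\,\ell_0(\gamma+\zeta)=\varepsilon+o(1),\qquad \mathcal L_{\rm test}=\mathbb E\,\ell_0(\zeta)+o(1).$$

The function $F(s)=\log(1+e^\gamma(e^s-1))$ is increasing and concave on $[0,\infty)$, and $\ell_0(\zeta)=F(\ell_0(\gamma+\zeta))$. It satisfies $F(0)=0$, $F'(0)=e^\gamma$ and $F(\ell_0(\gamma))=\log2$.

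Jensen's inequality gives the upper bound $F(\varepsilon)+o(1)$, where $F(\varepsilon)<\log2$ and $F(\varepsilon)\le e^\gamma\varepsilon$. On $[0,\ell_0(\gamma)]$, concavity gives $F(s)\ge s\log2/\ell_0(\gamma)$, which yields the lower bound. ∎
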